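# When Is Divergence Harmless? Unbiased Learning under Delayed Feedback with Categorical Features

Claude

*Autonomous unpublished manuscript*

## Abstract

We study logistic regression when positive labels arrive late (*DF learning*). Under a time window assumption, Yasui and Kato constructed an unbiased convex risk, convDF. This risk can be unbounded below, so they also proposed a non-negative correction, nnDF. We ask how accurate the two predictors are when the regularization vanishes and the parameters are allowed to diverge. For convDF, we show that the worst-case error is governed by a Lebesgue constant of the feature set. With $N$ samples and categorical fields of $m$ levels each, the worst-case squared error, capped at one, is of order $m/N$ for one field, $m^2/N$ for two fields, and $2^{\Theta(m)}/N$ for any fixed larger number. With countably many levels, convDF is consistent for every distribution in the model and every vanishing penalty if and only if there are at most two fields. In contrast, the worst-case error of nnDF does not tend to zero even for one field with two levels.

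## 1. Introduction

Suppose that we want to predict whether an ad click will lead to a purchase. Purchases take time, so some recent clicks are recorded as negative although they will become positive [1]. The features in this application are mostly categorical, such as user and campaign identifiers, and many of their levels occur only a few times.

If all purchases occur within a known time window, two remedies are available. The first, time window regression (TW), discards the recent samples [2]. The second keeps them and corrects the risk. Yasui and Kato [3] obtain an unbiased convex risk, convDF, by subtracting a term computed from older samples. The subtraction can drive the risk to $-\infty$. Following Kiryo et al. [4], they also clip the negative part of the risk at zero, which gives nnDF. On the Criteo data they report only nnDF, because convDF diverged.

Divergence of the parameters does not by itself make the predictions wrong. In this paper, we determine when it is harmless, and whether the correction helps. Error bounds for bounded hypothesis classes cannot answer these questions. We instead follow the ridge path as the penalty tends to zero.

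Our contributions are: (i) an error bound for convDF that remains finite as the penalty vanishes, with a lower bound in terms of the same geometric constant; (ii) linear, quadratic, and exponential sample complexities for one, two, and three categorical fields; (iii) a dichotomy for consistency under a fixed distribution; and (iv) a proof that the non-negative correction can turn a harmless divergence into a constant error.

## 2. Problem Setting

Let $\mathcal X\subset\mathbb R^d$ be a finite set of feature vectors, not all zero, which we call *patterns*. Write $\sigma(t)=1/(1+e^{-t})$ and $\rho(t)=\log(1+e^t)$. We assume that the true label $C\in\{0,1\}$ satisfies

$$p(x):=\Pr(C=1\mid X=x)=\sigma(\langle\theta^*,x\rangle),\qquad \max_{x\in\mathcal X}|\langle\theta^*,x\rangle|\le C_g,$$

for a fixed $C_g>0$. The goal is to estimate $p$. The log loss of a divergent predictor can be infinite, so we use the excess Brier score

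$$\operatorname{err}(\theta)=\mathbb E_X\big[(\sigma(\langle\theta,X\rangle)-p(X))^2\big].$$

Our main example is $\mathcal X_{s,m}\subset\{0,1\}^{sm}$, the one-hot encodings of $s$ fields with $m\ge2$ levels each.

### 2.1 Data Generating Process

The samples $(X_i,C_i,D_i,E_i)$, $i\le N$, are i.i.d. Here $D_i$ is the delay, which may depend on $X_i$ arbitrarily, and $E_i$ is the time elapsed since the click. For a window $\tau>0$, define

$$Y_i=C_i\mathbf 1[D_i\le E_i],\qquad W_i=C_i\mathbf 1[\tau\le E_i<\tau+D_i].$$

Thus $Y_i$ is the current label. We call sample $i$ a *late positive* if $W_i=1$: it had arrived $\tau$ time units ago, but was then still mislabeled.

### 2.2 Time Window and Stationarity Assumptions

**Assumption 1 (Time window).** $0\le D\le\tau$.

**Assumption 2 (Stationarity).** $E$ is independent of $(X,C,D)$, and $\pi:=\Pr(\tau\le E<2\tau)>0$. For a known $w>0$,

$$\Pr(E<u)=w\Pr(\tau\le E<\tau+u)\qquad(0\le u\le\tau).$$

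The last identity makes the correction in [3] unbiased. For exponential $E$, it holds with $w=1/\Pr(E\ge\tau)$, the population version of the weight used there. For $E$ uniform on $[0,T]$ with $T\ge2\tau$, it holds with $w=1$. Conditioning on $(X,C,D)$ shows that the observable variable

$$Z=Y+wW\in\{0,1,1+w\}$$

satisfies $\mathbb E[Z\mid X]=p(X)$.

### 2.3 Estimators

With the logistic loss, the positive and negative parts of the empirical risk are

$$\widehat J^{(+)}(\theta)=\frac1N\sum_iZ_i\,\rho(-\langle\theta,X_i\rangle),\qquad \widehat J^{(-)}(\theta)=\frac1N\sum_i(1-Z_i)\,\rho(\langle\theta,X_i\rangle).$$

The convDF risk is

$$\widehat J(\theta)=\widehat J^{(+)}(\theta)+\widehat J^{(-)}(\theta)=\frac1N\sum_i\big[\rho(\langle\theta,X_i\rangle)-Z_i\langle\theta,X_i\rangle\big].$$

The nnDF risk is $\widetilde J=\widehat J^{(+)}+\max\{\widehat J^{(-)},0\}$. (The display in [3] has a minimum, but its analysis uses the maximum.) Since $\widetilde J=\max\{\widehat J,\widehat J^{(+)}\}$, it is also convex. For $\lambda>0$, let $\hat\theta_\lambda$ and $\tilde\theta_\lambda$ be the unique minimizers of $\widehat J+\frac\lambda2\|\theta\|^2$ and $\widetilde J+\frac\lambda2\|\theta\|^2$. Denote their predictions by $\hat p_\lambda$ and $\tilde p_\lambda$.

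We fix the law of $E$ and study

$$R_N(\mathcal X)=\sup\ \limsup_{\lambda\downarrow0}\ \mathbb E\operatorname{err}(\hat\theta_\lambda),$$

where the supremum is over all laws of $(X,C,D)$ allowed above. Unspecified constants, including those in $\lesssim$ and $\asymp$, depend only on $(w,\pi,C_g)$.

## 3. Formulation of Divergence using the Lebesgue Constant

In this section, we first define the geometric quantity that controls the error. We then describe the limit of the ridge path. All proofs are in the Appendix.

### 3.1 Relationship among Patterns

For a linearly independent set $B\subset\mathcal X$, let $\Pi_B$ be the orthogonal projection onto its span, and write $\Pi_Bx=\sum_{b\in B}c_b(x)\,b$. Define

$$\Lambda(\mathcal X)=\max_{B}\ \max_{x\in\mathcal X}\ \sum_{b\in B}|c_b(x)|\ \ge1.$$

For $v\in\operatorname{span}B$ we have $\langle v,x\rangle=\sum_bc_b(x)\langle v,b\rangle$. Hence $\Lambda$ is the largest value on $\mathcal X$ of a minimum-norm interpolant of data in $[-1,1]$. In other words, it is the worst Lebesgue constant over all sets of interpolation nodes.

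The constant $\Lambda$ lets us truncate a linear function while keeping it linear.

**Lemma 1.** For every $\delta\in\mathbb R^d$ there is $v\in\mathbb R^d$ such that, for all $x\in\mathcal X$:

- (a) $\langle v,x\rangle=\langle\delta,x\rangle$ if $|\langle\delta,x\rangle|\le1$, and $\operatorname{sign}(\langle\delta,x\rangle)\langle v,x\rangle\ge1$ otherwise;
- (b) $|\langle v,x\rangle|\le\Lambda$;
- (c) $\langle\delta,v\rangle\ge\|v\|^2$.

### 3.2 Limit of the Ridge Path

Let $N_x$ be the number of samples with pattern $x$, and let $S_x$ be the sum of their $Z_i$. The residual at $x$ satisfies

$$r_x^\lambda:=S_x-N_x\hat p_\lambda(x)\in I_x:=[S_x-N_x,\ S_x].$$

**Lemma 2.** Every limit point $r$ of $r^\lambda$ as $\lambda\downarrow0$ minimizes $\|\sum_xt_xx\|$ over $t\in\prod_xI_x$.

Suppose further that the observed patterns lie in a disjoint union $B\cup U$, where $B$ is linearly independent, and that

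$$-\sum_{x\in U}t_xc_b(x)\in I_b\quad\text{for all }b\in B\text{ and all }t\in\prod_{x\in U}I_x.\tag{1}$$

Then $r_b=-\sum_{x\in U}r_xc_b(x)$ for $b\in B$, and $(r_x)_{x\in U}$ minimizes $\|\sum_{x\in U}t_x(x-\Pi_Bx)\|$ over $\prod_{x\in U}I_x$.

For labels in $[0,1]$, every $I_x$ contains zero. If $x$ is observed exactly once, as a late positive, then $I_x=[w,1+w]$. This residual cannot be removed, and it is passed to the other patterns with multipliers $c_b(x)$.

## 4. Theoretical Analysis

We first bound the error of convDF. We then turn to its consistency, and finally to nnDF.

### 4.1 Estimation Error Bounds of convDF

**Theorem 1 (Upper bound).** Let $\kappa=\sigma'(C_g+1)$. For every $N$ and $\lambda>0$,

$$\mathbb E\operatorname{err}(\hat\theta_\lambda)\le\frac{4(2+w)^2}{\kappa N}\min\Big\{\frac{d\Lambda}{\kappa},\ \frac{\mathbb E\|X\|^2}{\lambda}\Big\}+\frac{\lambda\|\theta^*\|^2}{\kappa}.$$

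In particular, $R_N(\mathcal X)\lesssim d\Lambda/N$.

The second entry of the minimum gives the usual kind of bound for regularized learning. The first survives as $\lambda\downarrow0$. It needs no lower bound on eigenvalues, on pattern frequencies, or on $\widehat J$.

**Theorem 2 (Lower bound).** There is a constant $K_0$ such that, if $0\in\mathcal X$, $\Lambda\ge K_0d\log(2d)$, and $N\ge K_0\Lambda$, then $R_N(\mathcal X)\gtrsim\Lambda/N$.

The zero pattern serves only to carry unused probability. For categorical features, we obtain the following rates.

**Theorem 3 (One, two, and three fields).** For all $m\ge2$ and $N\ge1$,

$$R_N(\mathcal X_{1,m})\asymp\min\Big\{1,\frac mN\Big\},\qquad R_N(\mathcal X_{2,m})\asymp\min\Big\{1,\frac{m^2}N\Big\}.$$

For $s\ge3$,

$$\min\Big\{1,\frac{2^m}N\Big\}\lesssim R_N(\mathcal X_{s,m})\lesssim\frac{(sm)^2s^{sm/2}}N.$$

The one-field rate is minimax optimal, even among estimators that see the true labels. The quadratic and exponential growth already occurs with $p\equiv1/2$ and a constant delay.

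### 4.2 Consistency of convDF

The worst distribution in Theorem 3 depends on $N$. We now fix the distribution and give each field countably many levels. The estimator is defined in $\ell^2$ as before. We allow $\theta^*$ to have arbitrary real coordinates and drop the bound $C_g$.

**Theorem 4 (Consistency).**

- (a) If $s\le2$, then $\operatorname{err}(\hat\theta_{\lambda_N})\to0$ almost surely, for every distribution in the model and every positive sequence $\lambda_N\to0$.
- (b) If $s\ge3$, there is a distribution with $p\equiv1/2$ and geometrically decaying level frequencies for which
$$\liminf_{N\to\infty}\ \liminf_{\lambda\downarrow0}\ \mathbb E\operatorname{err}(\hat\theta_\lambda)>0.$$

### 4.3 Collapse of nnDF

Call a level *overloaded* if the sum of $Z_i-1$ over the samples having that level is positive. For example, a level seen exactly once, in a late positive, is overloaded.

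**Theorem 5 (Collapse).** Let $\mathcal X=\mathcal X_{s,m}$.

- (a) If some level is overloaded, then $\inf\widehat J=-\infty$, and $\tilde p_\lambda(X_i)\to1$ as $\lambda\downarrow0$ for every $i$ with $Y_i=1$.
- (b) If $s=1$ and no level is overloaded, then $\tilde\theta_\lambda=\hat\theta_\lambda$ for all $\lambda$.
- (c) There are constants $c,N_0>0$ such that, for each $N\ge N_0$, some distribution with $\theta^*=0$ has $\mathbb E\operatorname{err}(\tilde\theta_\lambda)\ge c$ for all $0<\lambda\le c\min\{m,N\}/N^2$.

With one field and a vanishing penalty, nnDF therefore either equals convDF or predicts certain conversion at every level that has ever converted. One overloaded level can make $\widehat J^{(-)}$ negative, and the clipping then removes all negative samples from the objective. On the distribution in (c), one-field convDF has error $O(m/N)$ for every $\lambda$, by Theorem 1.

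## 5. Related Work

First, the losses above descend from unbiased risks for noisy labels [5] and positive-unlabeled data [6]. Negative empirical risk is commonly treated as a sign of overfitting [4, 7]. The consistency proofs for corrected risks assume a bounded class or loss, both in [3, 4] and in the recent survey [8]. Theorem 5 shows that such a restriction cannot simply be dropped. The closest statistical analysis is by Song et al. [9], who study the convex unbiased logistic loss for noisy labels. They prove asymptotic normality in fixed dimension under an eigenvalue condition, and high-dimensional rates with a penalty. Theorem 1 also applies to their loss, with different constants, since its proof uses only that $Z$ is bounded and conditionally unbiased.

Second, the existence of unregularized estimators has sharp thresholds for Gaussian features and losses bounded below [10, 11]. For convex objectives unbounded below, gradient methods approach the minimum-norm gradient [12, 13]. The first part of Lemma 2 is the elementary ridge version of this fact. These works do not bound the prediction error when the risk is unbounded below.

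Finally, $\Lambda$ is a relative of the circuit imbalance measures of linear programming, and Lemma 1 is in the spirit of the proximity arguments in that area [14]. The contrast between two-way and three-way tables is well known there [15]. Our three-field construction is inspired by Simons's observation that marginals determine the mean of an integrable sum of two variables, but not of three [16], and by the doubling example in [17]. The quadratic offset in the proof of Theorem 1 follows [18].

Table 1 compares the methods. The TW row is the classical bound for maximum likelihood over a VC-subgraph class [19].

**Table 1.** Worst-case error as $\lambda\downarrow0$, for large $N$.

| Method | One field | Two fields | Fixed $s\ge3$ |
|---|---|---|---|
| TW | $O(m\log N/N)$ | $O(m\log N/N)$ | $O(m\log N/N)$ |
| convDF | $\Theta(m/N)$ | $\Theta(m^2/N)$ | $2^{\Theta(m)}/N$ |
| nnDF | $\Theta(1)$ | $\Theta(1)$ | $\Theta(1)$ |

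## 6. Conclusion

Letting convDF diverge costs nothing in rate with one categorical field, a factor $m$ with two, and an exponential factor with three. The non-negative correction cannot replace regularization, and it can destroy a predictor that was optimal.

These are worst-case results for a correctly specified model and small penalties. They do not diagnose the particular run in [3], which used a fixed positive penalty. The base of the exponential remains open, as do the rates for independent fields.

## References

1. O. Chapelle. Modeling delayed feedback in display advertising. KDD, 2014.
2. X. He et al. Practical lessons from predicting clicks on ads at Facebook. ADKDD, 2014.
3. S. Yasui and M. Kato. Learning classifiers under delayed feedback with a time window assumption. KDD, 2022.
4. R. Kiryo, G. Niu, M. C. du Plessis, and M. Sugiyama. Positive-unlabeled learning with non-negative risk estimator. NeurIPS, 2017.
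5. N. Natarajan, I. Dhillon, P. Ravikumar, and A. Tewari. Learning with noisy labels. NeurIPS, 2013.
6. M. C. du Plessis, G. Niu, and M. Sugiyama. Convex formulation for learning from positive and unlabeled data. ICML, 2015.
7. Y.-T. Chou, G. Niu, H.-T. Lin, and M. Sugiyama. Unbiased risk estimators can mislead. ICML, 2020.
8. W. Wang, G. Niu, and M. Sugiyama. Recent advances in weakly supervised learning. arXiv:2608.06896.
9. H. Song, R. Dai, G. Raskutti, and R. F. Barber. Convex and non-convex approaches for statistical inference with class-conditional noisy labels. JMLR, 2020.
10. E. Candès and P. Sur. The phase transition for the existence of the maximum likelihood estimate in high-dimensional logistic regression. Ann. Statist., 2020.
11. T. Koriyama and P. Bellec. Phase transitions for the existence of unregularized M-estimators in single index models. ICML, 2025.
12. H. Hirai and K. Sakabe. Gradient descent for unbounded convex functions on Hadamard manifolds and its applications to scaling problems. arXiv:2404.09746.
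13. K. Sakabe. Nesterov's accelerated gradient for unbounded convex functions finds the minimum-norm point in the dual space. arXiv:2602.08618.
14. F. Ekbatani, B. Natura, and L. Végh. Circuit imbalance measures and linear programming. Surveys in Combinatorics, 2022.
15. J. De Loera and S. Onn. All linear and integer programs are slim 3-way transportation programs. SIAM J. Optim., 2006.
16. G. Simons. An unexpected expectation. Ann. Probab., 1977.
17. G. Puccetti, P. Rigo, B. Wang, and R. Wang. Centers of probability measures without the mean. J. Theoret. Probab., 2019.
18. T. Liang, A. Rakhlin, and K. Sridharan. Learning with square loss: localization through offset Rademacher complexity. COLT, 2015.
19. S. van de Geer. *Empirical Processes in M-Estimation*. Cambridge University Press, 2000.
20. R. Meir and T. Zhang. Generalization error bounds for Bayesian mixture algorithms. JMLR, 2003.

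## Appendix: Proofs of Theoretical Analysis

We begin by recalling the contraction inequality with an offset.

**Proposition 1 ([20]).** Let $\varepsilon_i$ be independent uniform signs. If $|f_i(v)-f_i(v')|\le|h_i(v)-h_i(v')|$ for all $i,v,v'$, then for any function $Q$,

$$\mathbb E\sup_v\Big\{\sum_i\varepsilon_if_i(v)-Q(v)\Big\}\le\mathbb E\sup_v\Big\{\sum_i\varepsilon_ih_i(v)-Q(v)\Big\}.$$

We write $P$ and $P_N$ for population and sample averages. Our constructions use the *null model* $\theta^*=0$, $D\equiv\tau$. In this model, $Z$ is independent of $X$, has mean $1/2$, and equals $1+w$ with probability $\pi/2$.

Suppose that, in the null model, $n$ patterns each have probability $1/N$. Let $G$ count those observed exactly once, as a late positive. Put $q=\pi/6$. Then $\mathbb EG=n\frac\pi2(1-1/N)^{N-1}\ge qn$. Since $G\le n$,

$$\Pr(G\ge qn/2)\ge q/2.\tag{2}$$

### A.1 Proof of Lemma 1

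The vectors satisfying (a) form a polyhedron containing $\delta$. Let $v$ be its minimum-norm point. Optimality gives $\langle v,\delta-v\rangle\ge0$, which is (c).

The vector $v$ lies in the span of the patterns whose constraints hold with equality. Otherwise, slightly shrinking its component orthogonal to that span would preserve feasibility and reduce the norm. These patterns satisfy $|\langle v,x\rangle|\le1$. Choosing a basis $B$ among them gives (b). ∎

### A.2 Proof of Lemma 2

The first-order condition is $N\lambda\hat\theta_\lambda=\sum_xr_x^\lambda x$. Along the relevant subsequence, this tends to $v=\sum_xr_xx$. If $\langle v,x\rangle>0$, then $\hat p_\lambda(x)\to1$, so $r_x=\min I_x$. If $\langle v,x\rangle<0$, then similarly $r_x=\max I_x$. Thus $\sum_x\langle v,x\rangle(t_x-r_x)\ge0$ for every feasible $t$, which proves optimality.

For the second claim, write

$$\Big\|\sum_xt_xx\Big\|^2=\Big\|\sum_{b\in B}\Big(t_b+\sum_{x\in U}t_xc_b(x)\Big)b\Big\|^2+\Big\|\sum_{x\in U}t_x(x-\Pi_Bx)\Big\|^2.$$

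By (1), the first term can be made zero for every feasible $(t_x)_{x\in U}$. Both conclusions follow, using the independence of $B$. ∎

### A.3 Proof of Theorem 1

Apply Lemma 1 to $\delta=\hat\theta_\lambda-\theta^*$. Put $\phi(x)=\langle v,x\rangle$ and $\psi(t)=\min\{t^2,|t|\}$. Since $\sigma$ is increasing and $\sigma'\ge\kappa$ on $[-C_g-1,C_g+1]$, parts (a) and (b) give, at every pattern,

$$(\hat p_\lambda-p)\phi\ge\kappa\psi(\phi),\qquad \psi(\phi)\ge(\hat p_\lambda-p)^2,\qquad \psi(\phi)\ge\phi^2/\Lambda.\tag{3}$$

Part (c) gives

$$\langle\hat\theta_\lambda,v\rangle\ge\|v\|^2+\langle\theta^*,v\rangle\ge\tfrac12(\|v\|^2-\|\theta^*\|^2).$$

For $u\in\mathbb R^d$, define $f_u(x,z)=\kappa\psi(\langle u,x\rangle)-(z-p(x))\langle u,x\rangle$. Take the inner product of $v$ with the first-order condition $P_N[(\hat p_\lambda-Z)X]+\lambda\hat\theta_\lambda=0$. The first inequality in (3) yields

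$$P_Nf_v\le\tfrac\lambda2(\|\theta^*\|^2-\|v\|^2).$$

Let $\Sigma=\mathbb E[XX^\top]$. Unbiasedness and the other two inequalities in (3) yield

$$Pf_v=\kappa P\psi(\phi)\ge\frac\kappa2\operatorname{err}(\hat\theta_\lambda)+\frac{\kappa}{2\Lambda}v^\top\Sigma v.$$

With $A=\frac\kappa{2\Lambda}\Sigma+\frac\lambda2I$, subtraction gives

$$\frac\kappa2\operatorname{err}(\hat\theta_\lambda)\le\sup_u\big\{(P-P_N)f_u-u^\top Au\big\}+\frac\lambda2\|\theta^*\|^2.\tag{4}$$

The function $\psi$ is 2-Lipschitz and $\kappa\le1/4$. Hence $f_u(x,z)$ is $L$-Lipschitz in $\langle u,x\rangle$, with $L=2+w$. By symmetrization and Proposition 1, the expected supremum in (4) is at most

$$\mathbb E\sup_u\Big\{\frac2N\sum_i\varepsilon_if_u(X_i,Z_i)-u^\top Au\Big\}\le\mathbb E\sup_u\Big\{\frac{2L}N\sum_i\varepsilon_i\langle u,X_i\rangle-u^\top Au\Big\}=\frac{L^2}N\operatorname{tr}(A^{-1}\Sigma).$$

Finally, $\operatorname{tr}(A^{-1}\Sigma)\le2\min\{d\Lambda/\kappa,\ \mathbb E\|X\|^2/\lambda\}$. ∎

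### A.4 Proof of Theorem 2

We prove a more general statement, which is also needed for Theorem 3.

**Lemma 3.** Let $B\subset\mathcal X$ be linearly independent with $|B|=k$. Let $z\in\mathbb R^d$ have coefficients $c_b=c_b(z)$ with $\sum_b|c_b|\ge1$. Let $z_1,\dots,z_n\in\mathcal X\setminus B$ satisfy one of the following:

- (i) $n=1$ and $z_1=z$;
- (ii) $z_j=z+e_j$, where the $e_j$ are orthonormal and orthogonal to $z$ and $B$, and $n\|z-\Pi_Bz\|^2\le1$.

Suppose that another pattern $o$ is orthogonal to $B$ and to all $z_j$. Put $H=n\sum_b|c_b|$. There is a constant $K_0\ge2$ such that $H\ge K_0k\log(2k)$ and $N\ge K_0H$ imply $R_N(\mathcal X)\gtrsim H/N$.

*Proof.* Set

$$K=\frac{64(1+w)}q,\qquad\eta=\frac{wq}{16K}\le\frac18,\qquad\mu_b=K\Big(n|c_b|+\frac Hk\Big).$$

Then $\sum_b\mu_b=2KH$. In the null model, give probability $\mu_b/N$ to $b$, probability $1/N$ to each $z_j$, and the rest to $o$. This is possible if $K_0\ge2K+1$.

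Consider the event that

$$G\ge\frac{qn}2,\qquad\sum_jN_{z_j}\le\frac{8n}q,\qquad|N_b-\mu_b|\le\frac{\mu_b}2,\qquad\Big|S_b-\frac{N_b}2\Big|\le\eta\mu_b\quad(b\in B).$$

By Markov's inequality, the second condition fails with probability at most $q/8$. By Bernstein's inequality, the last two fail for some $b$ with probability at most $4ke^{-c_1H/k}$, for a constant $c_1>0$. This is at most $q/8$ when $K_0$ is large. By (2), the event has probability at least $q/4$. We work on this event.

We have $I_b\supset[-\mu_b/8,\mu_b/8]$. For any $t_j\in I_{z_j}$,

$$\Big|c_b\sum_jt_j\Big|\le\frac{8(1+w)n|c_b|}q\le\frac{\mu_b}8.$$

So (1) holds with $U=\{z_1,\dots,z_n,o\}$. By Lemma 2, every limit point has $r_b=-Fc_b$, where $F=\sum_jr_{z_j}$.

We claim that $F\ge wqn/4$. In case (i), $G=1$ and $F\ge w$. In case (ii), the vector $(r_{z_j})$ minimizes $a(\sum_jt_j)^2+\sum_jt_j^2$, where $a=\|z-\Pi_Bz\|^2\le1/n$. For each $j$, either $r_{z_j}=\max I_{z_j}\ge0$ or $aF+r_{z_j}\ge0$. Hence $r_{z_j}\ge-\max\{F,0\}/n$. Also, $r_{z_j}\ge w$ for $G$ indices. Summing gives $F\ge wG-\max\{F,0\}$, so $F\ge wG/2$. This proves the claim.

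The limiting predictions $\bar p(b)=(S_b-r_b)/N_b$ therefore satisfy

$$\sum_b\mu_b\big|\bar p(b)-\tfrac12\big|\ge\frac23\sum_b\big(F|c_b|-\eta\mu_b\big)\ge\frac{wqH}{12}.$$

By the Cauchy–Schwarz inequality,

$$\liminf_{\lambda\downarrow0}\operatorname{err}(\hat\theta_\lambda)\ge\frac{(wqH/12)^2}{2KHN}.$$

Fatou's lemma completes the proof. ∎

Theorem 2 follows from case (i), with $(B,z)$ attaining $\Lambda$ and $o=0$. Here $z\notin B$, because $\Lambda>1$. ∎

### A.5 Proof of Theorem 3

**Upper bounds.** By Theorem 1 and $\operatorname{err}\le1$, it suffices to bound $\Lambda$. For $s=1$, the patterns are orthonormal, so $\Lambda=1$.

For $s=2$, regard patterns as edges of a bipartite graph on the $2m$ levels. A linearly independent set $B$ is a forest. Take $v\in\operatorname{span}B$ with $|\langle v,b\rangle|\le1$ on $B$, and reverse the signs of its coordinates in the second field. The resulting values sum to zero on each tree, including isolated vertices, and differ by at most one along each edge of $B$. On a tree with $t$ vertices, all values and all differences are thus at most $t-1$ in absolute value. Since $\langle v,x\rangle$ is a difference of two values, $\Lambda\le2m$.

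For general $s$, the Gram matrix $\Gamma$ of $B$ is integral and positive definite, so $\det\Gamma\ge1$. Hadamard's inequality gives $(\Gamma^{-1})_{bb}\le s^{|B|-1}$. This entry is the squared norm of the dual basis vector $b^*\in\operatorname{span}B$, and $c_b(x)=\langle b^*,x\rangle$. Hence $\Lambda\le d\,s^{d/2}$, with $d=sm$.

**Lower bound for one field.** For any $s$, take $X$ uniform on the $m$ patterns $(j,\dots,j)$. Let their conversion probabilities be $1/2\pm\epsilon$, with $\theta^*$ supported on the first field and $\epsilon^2=c\min\{1,m/N\}$. Changing one sign gives Kullback–Leibler divergence $O(N\epsilon^2/m)$ between the fully labeled samples. For small $c$, Assouad's lemma shows that every estimator has error $\gtrsim\epsilon^2$ on some member of this finite family. Thus

$$R_N(\mathcal X_{s,m})\gtrsim\min\{1,m/N\}.\tag{5}$$

**Lower bound for two fields.** Let $u_0,\dots,u_k$ be the unit vectors of distinct levels that alternate between the fields. Take the path $B=\{u_{j-1}+u_j:1\le j\le k\}$ and $z=u_0$. Then

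$$z=\sum_{j=1}^k(-1)^{j-1}\Big(1-\frac j{k+1}\Big)(u_{j-1}+u_j)+\frac1{k+1}\sum_{j=0}^k(-1)^ju_j.$$

The last term is orthogonal to $B$ and has squared norm $1/(k+1)$. The absolute values of the coefficients $c_b$ sum to $k/2$.

Let $e_1,\dots,e_k$ be unused levels in the field opposite to $u_0$, and form $o$ from two further unused levels. This is possible if $2k+1\le m$. We are in case (ii) of Lemma 3, with $n=k$ and $H=k^2/2$.

Choose the largest $k\ge0$ with $2k+1\le m$ and $K_0k^2/2\le N$. If $k$ exceeds a suitable constant, Lemma 3 gives $R_N\gtrsim\min\{1,m^2/N\}$. Otherwise, $\min\{m^2,N\}$ is bounded and (5) suffices.

**Lower bound for three or more fields.** Hold all fields after the third at a fixed level, and denote the encoded patterns by triples. Stage $0$ consists of the *root* $(0,0,1)$. Stage $i\ge1$ consists of

$$(i,0,i),\qquad(0,i,i),\qquad(i,i,i+1).$$

Let $B_\ell$ consist of stages $0,\dots,\ell$. Each pattern, in the listed order, uses a new level. Hence these $3\ell+1$ patterns are linearly independent. The one-hot vectors satisfy

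$$(0,0,i+1)=2\cdot(0,0,i)+(i,i,i+1)-(i,0,i)-(0,i,i).\tag{6}$$

By induction, $z=(0,0,\ell+1)$ lies in the span of $B_\ell$, with coefficient $\pm2^{\ell-i}$ on each pattern of stage $i$.

If $\ell+2\le m$, an unused level remains in each field to form $o$. For $\ell\ge1$, we are in case (i) of Lemma 3, with $2^\ell\le H\le2^{\ell+2}$. Choose the largest integer $\ell$ with $\ell+2\le m$ and $K_02^{\ell+2}\le N$. If $\ell$ exceeds a suitable constant, we obtain $R_N\gtrsim\min\{1,2^m/N\}$. Otherwise, $\min\{2^m,N\}$ is bounded and (5) suffices. ∎

### A.6 Proof of Theorem 4

**Part (a).** Write $P_x=\Pr(X=x)$. By the strong law and Scheffé's lemma, almost surely

$$(N_x/N)_x\to(P_x)_x\quad\text{and}\quad(S_x/N)_x\to(P_xp(x))_x\quad\text{in }\ell^1.$$

We work on this event. In particular, $\epsilon_N:=\|P_N[(Z-p)X]\|\to0$.

Suppress the index $\lambda=\lambda_N$. The first-order condition is $\lambda\hat\theta=P_N[(Z-\hat p)X]$. For $a\in[0,1]$, we have $(a-\sigma(t))t\le|t|\sigma(-|t|)\le1$. Taking the inner product with $\lambda\hat\theta$ therefore gives

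$$\|\lambda\hat\theta\|^2\le\epsilon_N\|\lambda\hat\theta\|+\lambda.$$

Hence $\lambda\hat\theta\to0$.

Every subsequence has a further subsequence along which $\hat p$ converges pointwise to some $\bar p$. Put $\nu_x=P_x(\bar p(x)-p(x))$. By dominated convergence, it suffices to show that $\nu=0$. The family $\nu$ is absolutely summable. Passing to the limit in the first-order condition shows that it sums to zero over the patterns containing any given level. For $s=1$, this finishes the proof.

For $s=2$, orient the edge $x$ from the first field to the second if $\nu_x>0$, and in reverse if $\nu_x<0$. Then $|\nu|$ is a flow of finite total mass, conserved at every vertex. Suppose that it contains an edge from $a$ to $a'$. No flow leaves the set of vertices reachable from $a'$. Summing the conservation equations over this set, which absolute summability permits, shows that no flow enters it. So $a$ is reachable from $a'$, and there is a finite directed cycle.

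The signs of $\nu$ alternate along this cycle, so

$$\sum_{x\in\text{cycle}}\operatorname{sign}(\nu_x)\,\langle\hat\theta-\theta^*,x\rangle=0.$$

But each term is eventually positive along the subsequence. This contradiction proves $\nu=0$.

**Part (b).** Use the null model on all the stages from A.5. Give each pattern of stage $i$ probability $2^{-i}/4$. These probabilities sum to one.

We first show that, for $\ell\ge7$, the pattern $z=(\ell+1,0,\ell+1)$ satisfies

$$\tfrac12\,2^{\ell-i}\le|c_b(z)|\le\tfrac32\,2^{\ell-i}\qquad\text{for }b\in B_\ell\text{ of stage }i.\tag{7}$$

Let $\alpha_j,\beta_j,\gamma_j$ be the unit vectors of the first three fields. By counting dimensions, the span of $B_\ell$ consists of all vectors supported on its levels whose $s$ field sums are equal. Therefore $u=\alpha_0-\Pi_{B_\ell}\alpha_0$ is constant on the used levels of each field. Its values are $(1-t)/(\ell+1)$ in the first field, $-t/(\ell+1)$ in the next two, and $-t$ in the others, where $t=1/(3+(s-3)(\ell+1))$. Since $z=(0,0,\ell+1)+\alpha_{\ell+1}-\alpha_0$,

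$$\Pi_{B_\ell}z=(0,0,\ell+1)-\alpha_0+u.$$

Fix $b$ of stage $i$. Solve the triangular system $\langle y,b'\rangle=\mathbf 1[b'=b]$, $b'\in B_\ell$, with $y$ equal to zero on $\alpha_0$, $\beta_0$, the unused levels, and all later fields. The coordinates of $y$ have absolute value $2^{j-i-1}$ on $\gamma_j$ for $i<j\le\ell+1$, and on $\alpha_j,\beta_j$ for $i<j\le\ell$. At most one other coordinate is nonzero, and it equals one. Thus $\|y\|_1\le4\cdot2^{\ell-i}$. By (6),

$$c_b(z)=\langle y,\Pi_{B_\ell}z\rangle=\pm2^{\ell-i}+\langle y,u\rangle,\qquad|\langle y,u\rangle|\le\frac{4\cdot2^{\ell-i}}{\ell+1}.$$

This proves (7).

Now fix a large constant $K\ge6(1+w)$. For large $N$, choose $\ell$ such that $\mu:=N2^{-\ell}/4\in[K,2K)$. Put $\mu_b=2^{\ell-i}\mu$ for $b$ of stage $i$. Let $\Omega$ be the event that exactly one sample lies outside $B_\ell$, and that it is a late positive at $z$. Its probability is

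$$\frac{\pi\mu}4\Big(1-\frac{3\mu}N\Big)^{N-1},$$

which is bounded away from zero as $N\to\infty$.

Given $\Omega$, the other samples are i.i.d. from the law conditioned on $B_\ell$. Both $S_b$ and $N_b-S_b$ have mean $(1+o(1))\mu_b/2$ and variance $O(\mu_b)$, uniformly in $b$. Also, $\sum_b1/\mu_b\le6/K$. For large $K$, Chebyshev's inequality shows that, with conditional probability at least $3/4$,

$$I_b\supset[-\mu_b/4,\mu_b/4]\qquad\text{for all }b\in B_\ell.$$

In that case, (1) holds with $U=\{z\}$, by (7) and $I_z=[w,1+w]$. At the root $b_0$, Lemma 2 gives

$$|r_{b_0}|\ge w2^{\ell-1}\ge\frac{wN}{16K}.$$

Every limiting prediction at $b_0$ thus differs from $S_{b_0}/N_{b_0}$ by at least $w/(16K)$. This ratio tends to $1/2$ in conditional probability, and the root has probability $1/4$. Fatou's lemma completes the proof. ∎

### A.7 Proof of Theorem 5

**Part (a).** Let $e$ be the unit vector of an overloaded level, and let $\Delta>0$ be the sum of $Z_i-1$ over its samples. Take $\theta=(t/s)\mathbf 1+ue$ with $t,u>0$. Then

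$$\widehat J^{(+)}(\theta)\le(1+w)e^{-t},\qquad\widehat J^{(-)}(\theta)\le\rho(t)-\frac\Delta N\rho(t+u).$$

Letting $u\to\infty$ gives $\inf\widehat J=-\infty$. Letting $t\to\infty$ afterwards gives $\inf\widetilde J=0$.

For every fixed $\theta$, we have $\widehat J^{(+)}(\tilde\theta_\lambda)\le\widetilde J(\theta)+\frac\lambda2\|\theta\|^2$. Hence, as $\lambda\downarrow0$,

$$\widehat J^{(+)}(\tilde\theta_\lambda)=\frac1N\sum_iZ_i\log\frac1{\tilde p_\lambda(X_i)}\to0.$$

All terms are non-negative, and $Z_i\ge1$ whenever $Y_i=1$. This proves (a).

**Part (b).** Here $N\widehat J^{(-)}(\theta)=\sum_x(N_x-S_x)\rho(\langle\theta,x\rangle)\ge0$ for all $\theta$. So $\widetilde J=\widehat J$.

**Part (c).** Use the null model, and let only the first field vary. Give probability $1/N$ to each of $n=\min\{m-1,\lfloor N/2\rfloor\}$ patterns. Give the remaining probability, at least $1/2$, to one more pattern $o$. For $N\ge N_0$, (2) and Chebyshev's inequality show that $G\ge qn/2$ and $S_o\ge N/8$ hold together with probability at least $q/4$.

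On this event, fix $t\ge1$ and define $\theta$ as follows. Assign $t+2tN/(wG)$ to the $G$ levels seen only in a single late positive. Assign $t$ to the other used levels of the first field, and zero elsewhere. Since $\rho(t)\le2t$ and $\rho(u)\ge u$, we have $\widehat J^{(-)}(\theta)\le0$. Also, $\|\theta\|^2\le K_1t^2N^2/n$ for a constant $K_1$. Comparing objective values gives

$$\frac18\log\frac1{\tilde p_\lambda(o)}\le\widehat J^{(+)}(\tilde\theta_\lambda)\le(1+w)e^{-t}+\frac{K_1\lambda t^2N^2}{2n}.$$

Choose $t$ large, and then $c$ small, so that the right side is at most $1/32$ whenever $\lambda\le c\min\{m,N\}/N^2$. Then $\tilde p_\lambda(o)\ge e^{-1/4}>3/4$, so $\operatorname{err}(\tilde\theta_\lambda)\ge1/32$ on this event. Taking $c\le q/128$ proves (c). ∎
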